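# Improved Deterministic Upper and Lower Bounds for Reordering Buffer Management with Non-Uniform Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic on-line algorithm for reordering buffer management with non-uniform costs whose competitive ratio is
$$O\left(\sqrt{\log k}+\frac{\lambda}{\log\left(2+\lambda/\sqrt{\log k}\right)}\right).$$
Here $k$ is the buffer size, $\lambda=\log\min\{k,g\}$, and $g$ is the number of distinct color costs after rounding down to powers of two. This ratio never exceeds the $O(\log k/\log\log k)$ bound of Avigdor-Elgrabli and Rabani (SODA 2010). It is $O(\sqrt{\log k})$ whenever the ratio $\gamma$ between the largest and smallest cost is at most $2^{2^{\sqrt{\log k}}}$. That guarantee was previously known for $\gamma$ polynomial in $k$. We also prove a lower bound of $\Omega(\lambda/\log\lambda)$ for deterministic algorithms. The two bounds match when $\lambda\ge(\log k)^{1/2+\epsilon}$ for a fixed $\epsilon>0$. In particular, for unrestricted costs the deterministic competitive ratio is $\Theta(\log k/\log\log k)$.

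## 1 Introduction

**Problem statement and motivation.** In reordering buffer management [13], a sequence of $N$ colored items passes through a buffer of capacity $k$. Whenever the buffer is full, the algorithm outputs one of the stored items and reads the next one. At the end of the input it empties the buffer. Switching the output to color $c$ costs $w(c)>0$, and the goal is to minimize the total cost. Costs are *uniform* if they are all equal, and *non-uniform* in general. An on-line algorithm makes each choice without seeing the unread items. Its competitive ratio is the worst case ratio between its cost and the optimal off-line cost.

The model describes a device that needs a setup whenever the type of job changes, such as a paint shop or a rendering pipeline. Different job types may have very different setup costs, so it is natural to ask how the spread of the costs affects the competitive ratio. We measure the spread in two ways. Let $\gamma$ be the ratio between the largest and the smallest cost in the input. Let $g$ be the number of *cost scales*, that is, of distinct values of $\lfloor\log w(c)\rfloor$ in the input. All logarithms are binary. Notice that $g\le 2+\log\gamma$, and that $g$ is at most the number of colors. Throughout the paper,
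$$\lambda=\log\min\{k,g\}.$$

**Our contribution.** We present a deterministic algorithm, called *threshold or doubling* (TOD), with competitive ratio
$$O\left(\sqrt{\log k}+\frac{\lambda}{\log\left(2+\lambda/\sqrt{\log k}\right)}\right)$$
(Theorem 4.1). The algorithm does not need to know $g$ or $\gamma$. Its guarantee compares with earlier ones as follows.

* For all costs, the ratio is $O(\log k/\log\log k)$, the bound of Avigdor-Elgrabli and Rabani [4].
* If $g=k^{o(1)}$, and in particular if $\log\gamma=k^{o(1)}$, the ratio is $o(\log k/\log\log k)$.
* If $g=2^{O(\sqrt{\log k})}$, and in particular if $\gamma\le 2^{2^{\sqrt{\log k}}}$, the ratio is $O(\sqrt{\log k})$. Adamaszek et al. [2] obtained this ratio for $\gamma$ polynomial in $k$.

The dependence on the costs cannot be removed. We show that every deterministic algorithm has ratio $\Omega(\lambda/\log\lambda)$, even on inputs with at most $g$ colors and $\gamma\le2^g$ (Corollary 5.1). So the bound of [4] is optimal for unrestricted costs, and TOD beats it in the entire range of $g$ where this is possible. Moreover, TOD is optimal up to a constant factor whenever $\lambda\ge(\log k)^{1/2+\epsilon}$ for a fixed $\epsilon>0$. For smaller $\lambda$ we do not determine the exact order. There, our lower bound and that of [2] leave a gap of at most a factor $O(\log\log k)$.

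TOD groups colors by their cost per stored item and evicts whole groups in bursts. A doubling rule limits the rate of bursts in each group. Suppose that an optimal solution serves a color once, while TOD serves it many times. We show that, on average, each repetition uses up one of two resources. Either the number of items of that color grows by a very large factor, or the burst containing the color grows. The first quantity has $\log k$ doublings available. The second has only $O(\lambda+\log\log k)$, because small bursts can be ignored. Balancing the two resources gives the upper bound.

**Previous work.** Räcke, Sohler, and Westermann [13] introduced the problem and gave an $O(\log^2k)$-competitive algorithm for uniform costs. Englert and Westermann [10] obtained $O(\log k)$ for non-uniform costs. Avigdor-Elgrabli and Rabani [4] improved this to $O(\log k/\log\log k)$, using dual fitting. Adamaszek, Czumaj, Englert, and Räcke [2] gave the $O(\sqrt{\log k})$ bound mentioned above. They also proved lower bounds for uniform costs: $\Omega(\sqrt{\log k/\log\log k})$ for deterministic algorithms and $\Omega(\log\log k)$ for randomized algorithms. To our knowledge, no stronger lower bound has been published for non-uniform costs.

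Randomized algorithms achieve $O(\log\log k)$ for uniform costs [6] and $O((\log\log k\gamma)^2)$ for non-uniform costs [3]. The off-line problem is NP-hard [7], and it has a constant factor approximation for uniform costs [5]. Switching costs given by tree metrics and general metrics were studied in [8, 9, 11]. The present paper concerns only deterministic on-line algorithms and costs of the form $w(c)$.

We borrow several ideas. Counters that trigger an eviction at a threshold come from [4, 10]. Our clock plays the role of the dual variables $z_j$ of [4], and Proposition 4.1 is a primal form of a step in that analysis. Grouping colors by cost per item, and evicting a group together, comes from the *largest color class* algorithm of [2]. The doubling rule and the analysis that tracks the sizes of bursts are new. In the lower bound, geometrically growing batches are in the spirit of [1, 2]. The idea that the off-line solution frees space by serving some items early is from [2]. Averaging over a family of off-line solutions is a standard device [12]. We combine these ideas with a stack of colors of widely separated costs.

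## 2 Preliminaries

We assume that $k\ge2$ and write $L=\log k$. The items are numbered $1,\dots,N$ in order of arrival. A solution consists of $N$ *steps*. At the start of step $j$, the items up to $\min\{N,j+k-1\}$ have arrived, and then one stored item is output. A solution pays $w(c)$ for each maximal sequence of consecutive outputs of color $c$, including the first such sequence.

Fix an optimal solution OPT, of cost $C_{\rm OPT}$. We may assume that OPT outputs the items of each color in order of arrival. Indeed, reassigning the items of a color to that color's steps in this order preserves feasibility and cost. We call the maximal single-color sequences of OPT *runs*, and those of our algorithm *blocks*. For a run or a block $I$, we write $w(I)$ for the cost of its color. Thus $C_{\rm OPT}=\sum_Rw(R)$, summed over the runs. We denote by $t(i)$ and $t^*(i)$ the steps in which item $i$ is output by our algorithm and by OPT, respectively.

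In Section 5 we describe off-line schedules that may output any number of items after each arrival, but hold at most $k-1$ items whenever a new item arrives. Such a schedule has output at least $j$ items before item $j+k$ arrives. Its output order is therefore a feasible solution.

## 3 The TOD Algorithm

The algorithm keeps an internal *clock* $\tau$, initially $0$. The clock advances only while a new color is being chosen. The *waiting time* of an item is the amount by which the clock advances while the item is in the buffer.

For a color $c$ in the buffer, let $n_c$ be its number of stored items and let $\varphi_c$ be the sum of their waiting times. While the clock advances, $\varphi_c$ grows at rate $n_c$. The color is *ripe* if $\varphi_c\ge w(c)$. Its *class* is the integer $p$ such that
$$2^p\le w(c)/n_c<2^{p+1}.$$
The *ripe mass* of class $p$ is the sum of $n_c$ over the ripe colors of that class.

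In each step, if the buffer contains an item of the active color, TOD outputs the earliest such item. Otherwise it first chooses a new active color, as follows.

1. If some color is marked, it unmarks one such color and makes it active.
2. If no color is marked and the buffer holds fewer than $k$ items, it makes any stored color active. We call the resulting block a *closing* block.
3. If no color is marked and the buffer is full, it advances the clock continuously, possibly by zero, until one of the two rules below applies. It applies one such rule once, and proceeds as in case 1.

**Doubling rule.** Some class $p$ has ripe mass $V>0$, and $V$ is more than twice the mass of every earlier burst of class $p$ whose time lies in $(\tau-2^p,\tau]$. Mark all ripe colors of class $p$. This is a *burst* of class $p$, mass $V$, and time $\tau$.

**Threshold rule.** Some color $c$ has $\varphi_c=2w(c)$. Mark $c$.

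Each marked color produces one block. The clock stands still until all marked colors have been served. In particular, all items of a block $I$ are output at the same clock value, which we denote by $\tau_I$. If $I$ is not closing, let $n_I$ be the number of stored items of its color when it was marked. All of these items belong to $I$.

The cost of a burst is the total cost of the blocks it produces. Let $B$ be the total cost of all bursts, let $C_{\rm TOD}$ be the cost of the algorithm, and let $Z$ be the final value of the clock.

**FACT 3.1.** *The waiting times of the items of a block $I$ sum to at most $2w(I)$. If $I$ is not closing, then $\tau_I\ge w(I)/n_I$, and $\tau_I-\tau_{I'}\ge w(I)/n_I$ for every earlier block $I'$ of the same color.*

*Proof.* The threshold rule keeps $\varphi_c\le2w(c)$. Items that join a block after its color was marked or made active have waiting time zero. This proves the first claim. A color is ripe when it is marked, so one of its $n_I$ stored items has waited at least $w(I)/n_I$. That item arrived after all earlier blocks of its color had ended. ∎

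**FACT 3.2.** *A burst of class $p$ and mass $V$ costs between $2^pV$ and $2^{p+1}V$. For any $\tau$ and any $\mu>0$, the bursts of class $p$ with mass at most $\mu$ and time in $(\tau,\tau+2^p]$ cost at most $2^{p+2}\mu$ in total.*

*Proof.* The first claim follows from the definition of a class. Each burst of class $p$ in the given interval has more than twice the mass of the preceding one in that interval. Hence the bursts of mass at most $\mu$ have total mass at most $2\mu$. ∎

**FACT 3.3.** $C_{\rm TOD}\le3B+C_{\rm OPT}$ *and* $kZ\le6B+2C_{\rm OPT}$.

*Proof.* Closing blocks occur only after the input is exhausted. So there is at most one per color, and together they cost at most $C_{\rm OPT}$.

Before the threshold rule marks a color $c$, the counter $\varphi_c$ grows from $w(c)$ to $2w(c)$ while $c$ is ripe. The blocks produced by this rule therefore cost at most the integral, over clock time, of the total ripe mass. When the clock advances through $\tau$, the doubling rule does not apply. So the ripe mass of each class $p$ is either zero or at most twice the mass of some burst of class $p$ with time in $(\tau-2^p,\tau]$. A burst of class $p$ and mass $V$ thus accounts for at most $2V\cdot2^p$ of the integral. By Fact 3.2, the integral is at most $2B$. This proves the first inequality.

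The clock advances only when the buffer is full, so $kZ$ is the sum of all waiting times. By Fact 3.1, this sum is at most $2C_{\rm TOD}$. ∎

## 4 Competitive Analysis

By Fact 3.3, it suffices to bound $B$. Let $\tau_j$ be the value of the clock when the output of step $j$ is made. We write $x^+=\max\{x,0\}$. An item $i$ is *late* if $t(i)>t^*(i)$. We first show that TOD cannot be far behind OPT in total, and hence cannot be far ahead of it either.

**PROPOSITION 4.1.** *If an item of a run $R$ is late, then it and all subsequent items of $R$ belong to the same block. Moreover,*
$$\sum_{i=1}^N\left(\tau_{t^*(i)}-\tau_{t(i)}\right)^+\le2C_{\rm OPT}.$$

*Proof.* Let $i$ be a late item of $R$, and let $i'$ be the next item of $R$. Then $t^*(i')=t^*(i)+1\le t(i)$, so $i'$ has arrived by step $t(i)$. As $i'$ is the next input item of this color, TOD outputs it in step $t(i)+1$, and $i'$ is late too. The first claim follows by induction.

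For a late item $i$, the difference $\tau_{t(i)}-\tau_{t^*(i)}$ is at most its waiting time. All late items of a run $R$ lie in one block, so by Fact 3.1 these differences sum to at most $2w(R)$ over $R$. Hence $\sum_i(\tau_{t(i)}-\tau_{t^*(i)})^+\le2C_{\rm OPT}$. Finally, both solutions output one item per step, so $\sum_i\tau_{t(i)}=\sum_i\tau_{t^*(i)}$. The positive and negative parts of the differences therefore have equal sums. ∎

We *attach* each block to the run that contains its first item. Among the blocks attached to a run $R$, all but the last are called *inner*. An inner block is contained in $R$ and is not closing. By Proposition 4.1, it has no late item. The blocks that are not inner cost at most $C_{\rm OPT}$ in total.

Let $\sigma_R$ be the value of $\tau_j$ in the first step $j$ of $R$. An inner block $I$ attached to $R$ is *early* if $\tau_I\le\sigma_R$, and *concurrent* otherwise. Concurrent blocks are easy to bound, because OPT executes only one run at a time.

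**LEMMA 4.1.** *The concurrent blocks cost at most $256\,C_{\rm OPT}+kZ/256$.*

*Proof.* Let $I_1,\dots,I_m$ be the concurrent blocks attached to a run $R$, in order. They are consecutive blocks of their color, and TOD outputs them during the steps of $R$. The difference $t^*(i)-t(i)$ is the same for all $i\in I_\ell$. Denote it by $D_\ell$. No item of $I_\ell$ is late, so $D_\ell\ge0$.

Let $i$ be the first item of $I_1$. In steps $t(i),\dots,t^*(i)$, OPT outputs $D_1+1$ items of $R$, ending with $i$. They have all arrived by step $t(i)$, so they are all in OPT's buffer in that step. Hence $D_1\le k-1$.

Let $\ell\ge2$. In the step following the end of $I_{\ell-1}$, TOD holds no item of this color. At most one item arrives per step, and TOD holds $n_{I_\ell}$ items of this color when it marks it again. So at least $n_{I_\ell}$ steps lie strictly between the two blocks. OPT outputs the two blocks with no gap, and therefore $D_\ell\le D_{\ell-1}-n_{I_\ell}$. It follows that
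$$\sum_{\ell\ge2}n_{I_\ell}\le k-1.$$
Thus at most 255 indices $\ell\ge2$ have $n_{I_\ell}>k/256$. These blocks and $I_1$ together cost at most $256\,w(R)$.

By Fact 3.1, each remaining block costs at most $\frac k{256}(\tau_{I_\ell}-\tau_{I_{\ell-1}})$. The interval $(\tau_{I_{\ell-1}},\tau_{I_\ell}]$ lies between the clock values of the first and last steps of $R$. These intervals are therefore disjoint over all blocks and all runs, and their total length is at most $Z$. ∎

Next we dispose of small bursts. The classes that a single cost scale can produce take at most $L+2$ values. So at most $G=g(L+2)$ classes occur. A burst is *small* if its mass is at most $\mu=k/(256G)$.

**LEMMA 4.2.** *The small bursts cost at most $8kZ/256$.*

*Proof.* If class $p$ has a burst, then $2^p\le Z$ by Fact 3.1. All burst times lie in $(0,Z]$, which can be covered by at most $2Z/2^p$ half-open intervals of length $2^p$. By Fact 3.2, the small bursts of class $p$ cost at most $8\mu Z$. Now sum over the classes. ∎

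For the rest of the analysis, put
$$\Lambda=\sqrt L+\lambda,\qquad a=\frac{\Lambda}{L},\qquad q=272\sqrt L,\qquad z_0=\log\left(2+\frac{\lambda}{\sqrt L}\right).$$
Notice that $z_0\ge1$ and $qa\ge136\cdot2^{z_0}$.

An early block $I$ attached to $R$ is *far* if $n_I(\sigma_R-\tau_I)\ge w(I)/q$. Each item of an early block $I$ contributes at least $\sigma_R-\tau_I$ to the sum in Proposition 4.1. Hence
$$\text{the far blocks cost at most }2q\,C_{\rm OPT}.\tag{1}$$

A *core* block is an early block that is not far and is produced by a burst that is not small. The next lemma is the main part of the argument. Informally, a core block is served shortly before its run starts, so the next core block of that run must follow soon. Only a few bursts of each class fit into such a short time. The colors of one burst can therefore reappear only if they move to much larger bursts, or spread over many classes.

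**LEMMA 4.3.** *The core blocks cost at most $(1+12\Lambda/z_0)\,C_{\rm OPT}+B/4$.*

*Proof.* List the core blocks attached to each run in order. A *pair* consists of two consecutive blocks in one such list. Its weight is the cost of their color. Let $P$ be the total weight of all pairs. The core blocks cost at most $C_{\rm OPT}+P$.

Consider a pair $(I,I')$ attached to $R$. Let the burst of $I$ have class $p$ and mass $V$, and let the burst of $I'$ have class $p'$ and mass $V'$. By Fact 3.1, and because $I'$ is early and $I$ is not far,
$$2^{p'}\le\frac{w(R)}{n_{I'}}\le\tau_{I'}-\tau_I\le\sigma_R-\tau_I<\frac{w(R)}{q\,n_I}<\frac{2^{p+1}}q.\tag{2}$$
In particular, $p'<p$. Define the *gain* of the pair to be
$$\log\frac{V'}V+a\,(p-p').$$
The gain may be negative. We bound the weighted sum of the gains from above, and then show that few pairs have a small gain.

**Part 1: the total gain.** The gains of the pairs attached to one run telescope. The classes of one color differ by at most $L+1$. The masses of the bursts involved lie between $\max\{1,\mu\}$ and $k$. So the gains in one run sum to at most
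$$\log\min\{k,256G\}+a(L+1)\le\lambda+\log\big(256(L+2)\big)+2\Lambda\le12\Lambda,$$
where we used $\log(256(L+2))\le10\sqrt L$ for $L\ge1$. Summing over the runs gives
$$\sum_{\text{pairs}}\text{weight}\cdot\text{gain}\le12\Lambda\,C_{\rm OPT}.\tag{3}$$

**Part 2: pairs of small gain.** Fix a real number $z$, an integer $s\ge1$, and a burst $M$ of class $p$, mass $V$, and time $\tau$. Consider the pairs of gain at most $z$ whose first block belongs to $M$ and whose second block has class $p-s$. Their second blocks are distinct. Each of them belongs to a burst of class $p-s$ and mass at most $V2^{z-as}$. By (2), the time of that burst lies in $(\tau,\tau+2^{p+1}/q]$.

If there is any such pair, then (2) also shows that this interval is longer than $2^{p-s}$. It can then be covered by at most $2^{s+2}/q$ half-open intervals of length $2^{p-s}$. By Fact 3.2, the pairs under consideration have total weight at most
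$$\frac{2^{s+2}}q\cdot2^{p-s+2}\cdot V2^{z-as}=\frac{16}q\,2^{z-as}\cdot2^pV\le\frac{16}q\,2^{z-as}\cdot\operatorname{cost}(M).$$
We have $\sum_{s\ge1}2^{-as}=1/(2^a-1)\le1/(a\ln2)$. Summing over $s$ and $M$, the pairs of gain at most $z$ have total weight at most $16\cdot2^zB/(qa\ln2)$. Integrating this bound over $z\in(-\infty,z_0]$ yields
$$\sum_{\text{pairs}}\text{weight}\cdot(z_0-\text{gain})^+\le\frac{16\cdot2^{z_0}}{qa\,(\ln2)^2}\,B\le\frac{34\cdot2^{z_0}}{qa}\,B\le\frac B4.\tag{4}$$

Every pair satisfies $z_0\le\text{gain}+(z_0-\text{gain})^+$. Adding (3) and (4) gives $z_0P\le12\Lambda\,C_{\rm OPT}+B/4$. As $z_0\ge1$, the lemma follows. ∎

**THEOREM 4.1.** *On every input with at most $g$ cost scales,*
$$C_{\rm TOD}=O\left(\sqrt{\log k}+\frac{\lambda}{\log\left(2+\lambda/\sqrt{\log k}\right)}\right)\cdot C_{\rm OPT},\qquad\text{where }\lambda=\log\min\{k,g\}.$$

*Proof.* Every block produced by a burst is not inner, or is concurrent, or is far, or belongs to a small burst, or is a core block. By Lemmas 4.1–4.3 and (1),
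$$B\le\left(258+2q+\frac{12\Lambda}{z_0}\right)C_{\rm OPT}+\frac{9kZ}{256}+\frac B4.$$
Fact 3.3 gives $9kZ/256\le B/4+C_{\rm OPT}$. Therefore
$$B\le\left(518+4q+\frac{24\Lambda}{z_0}\right)C_{\rm OPT}.$$
Since $C_{\rm TOD}\le3B+C_{\rm OPT}$ and $\Lambda/z_0\le\sqrt L+\lambda/z_0$, the theorem follows. ∎

The bound is increasing in $\lambda$. At the largest possible value, $\lambda=\log k$, it equals $O(\log k/\log\log k)$. For $\lambda=o(\log k)$ it is $o(\log k/\log\log k)$, and for $\lambda=O(\sqrt{\log k})$ it is $O(\sqrt{\log k})$.

## 5 The Lower Bound

Fix a deterministic on-line algorithm ALG. Let $r$ be a positive multiple of 12 with $r^r\le k$, and put
$$n=2r^r,\qquad u=\lfloor k/r^r\rfloor.$$
We use colors $1,\dots,n+1$, with costs $w(c)=(r+1)^{n+1-c}$. Thus
$$\sum_{c'>c}w(c')\le\frac{w(c)}r\qquad\text{for every }c.\tag{5}$$
Items of color $n+1$ are called *fillers*.

Informally, whenever ALG serves a color, the adversary sends $r$ times as many items of that color. An off-line solution can serve $r$ such batches together. To do so it needs a buffer larger by a fraction $O(1/r)$, and it obtains this space by serving a few batches on arrival. If ALG serves an expensive color, then by (5) the adversary can afford to restart all cheaper colors.

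The input is a sequence of *requests*. A request for a color $c\le n$ at *age* $e\in\{0,\dots,r-1\}$ consists of $k$ fillers followed by a *batch* of $ur^e$ items of color $c$. Every batch has at most $k/r$ items.

The adversary keeps a stack of *live* batches. A stack of height $h$ contains one batch of each of the colors $1,\dots,h$, from bottom to top. Every requested batch is pushed onto the stack. The first request is for color 1 at age 0.

After each request, the adversary lets ALG make the output that follows the last arrival. At this point ALG holds $k-1$ items. A live batch is *hit* if ALG has output at least one of its items. The adversary continues as follows.

1. If no live batch is hit, it requests color $h+1$ at age 0.
2. Otherwise, let $c$ be the smallest color whose live batch is hit, and let $e$ be the age of that batch. The adversary *charges* this batch, pops the batches of colors $c,\dots,h$, and requests color $c$ at age $(e+1)\bmod r$.

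When a batch is requested, the live batches below it have not been hit. So they lie entirely in ALG's buffer, and
$$\text{the batches below the top one contain at most }k-1\text{ items}.\tag{6}$$
There are therefore fewer than $k/u\le n$ of them, and the requested color is at most $n$. This also shows that case 2 occurs at least once in every $n$ requests.

Let $H$ be the sum of $w(c)$ over the charged batches. The adversary stops after an arbitrarily large number of requests, so $H$ can be made arbitrarily large.

**LEMMA 5.1.** *The cost of ALG is at least $H$.*

*Proof.* For each charged batch, choose an item of it that ALG output before the charge. Consider two charged batches of the same color. The request for the later one starts after the earlier one is charged. That request begins with $k$ fillers, and ALG must output one of them before any item of the batch arrives. So a filler is output between the two chosen items. Each charged batch thus accounts for a separate switch to its color. ∎

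**LEMMA 5.2.** $C_{\rm OPT}\le28H/r+5w(1)$.

*Proof.* Divide the batches of each color into *series*, starting a new series at every batch of age 0. A series is *completed* when its batch of age $r-1$ is charged. It is *abandoned* when its live batch is popped because a smaller color is charged. Until one of these happens, it is *open*. The open series are exactly those with a live batch.

The *offset* of a live batch is the total size of the batches below it. It does not change while the batch is live. For $j=0,\dots,r/12-1$, define an off-line schedule $S_j$ as follows.

* It outputs all fillers on arrival.
* It outputs on arrival every batch whose offset lies in $[\,6jk/r,\ 6(j+1)k/r\,)$.
* It stores every other batch. It outputs all stored items of a series together when the series is completed or abandoned, or when the input ends.

**Feasibility.** Consider a time during some request. Let $T$ be the total size of the live batches, counting the requested batch in full. By (6), $T\le k+k/r$. The batches that precede a live batch of age $e$ in its series have total size
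$$u\,\frac{r^e-1}{r-1}\le\frac2r\cdot ur^e.$$
So the open series contain at most $(1+2/r)T$ items. If $T<k/2$, this is at most $k-1$.

Suppose that $T\ge k/2$. By their offsets and sizes, the live batches partition $[0,T)$ into intervals of length at most $k/r$. The range of offsets assigned to $S_j$ has length $6k/r$ and lies in $[0,k/2)$. The live batches with an offset in this range therefore contain at least $5k/r$ items, and $S_j$ stores none of them. It holds at most
$$\left(1+\frac2r\right)\left(k+\frac kr\right)-\frac{5k}r\le k-\frac kr\le k-1$$
items. Hence $S_j$ is feasible.

**Cost.** A completed series contains $r$ charged batches, so outputting the completed series costs at most $H/r$. A charge abandons at most one series of each cheaper color. By (5), outputting the abandoned series costs at most $H/r$. The series that are open at the end cost at most $2w(1)$.

Let $W$ be the sum of $w(c)$ over all requested batches. Every batch is charged, or is the last batch of an abandoned series, or is live at the end. Hence
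$$W\le H+H/r+2w(1)\le2H+2w(1).$$
The fillers of each request cost $w(n+1)$, which sums to at most $W/r$. Each batch is output on arrival by at most one of the $r/12$ schedules. So for some $j$, the batches that $S_j$ outputs on arrival cost at most $12W/r$. The total cost of this schedule is at most
$$\frac{2H}r+2w(1)+\frac{13W}r\le\frac{28H}r+5w(1).\qquad∎$$

**THEOREM 5.1.** *Let $r$ be a positive multiple of 12 with $r^r\le k$. There is a set of $2r^r+1$ colors, with $\gamma=(r+1)^{2r^r}$, on which every deterministic on-line algorithm has competitive ratio at least $r/28$. This holds even if an additive constant is allowed.*

*Proof.* Combine Lemmas 5.1 and 5.2, and let $H$ tend to infinity. ∎

**COROLLARY 5.1.** *Let $k$ and $g$ be sufficiently large, and let $\lambda=\log\min\{k,g\}$.*

1. *Every deterministic on-line algorithm has competitive ratio $\Omega(\lambda/\log\lambda)$ on inputs with at most $g$ colors and $\gamma\le2^g$.*
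2. *For every fixed $\epsilon>0$, if $\lambda\ge(\log k)^{1/2+\epsilon}$, then the optimal deterministic ratio on inputs with at most $g$ cost scales is $\Theta(\lambda/\log\lambda)$.*
3. *For unrestricted costs, the optimal deterministic ratio is $\Theta(\log k/\log\log k)$.*

*Proof.* Let $r$ be the largest multiple of 12 with $r^{r+1}\le\min\{k,g\}$. Then $r=\Omega(\lambda/\log\lambda)$. Both $2r^r+1$ and $2r^r\log(r+1)$ are at most $r^{r+1}\le g$, so Theorem 5.1 gives the first claim.

Under the hypothesis of the second claim, $\log(2+\lambda/\sqrt L)\ge\epsilon\log L\ge\epsilon\log\lambda$, and $\sqrt L=O(\lambda/\log\lambda)$. So the bound of Theorem 4.1 is $O(\lambda/\log\lambda)$, with a constant that depends on $\epsilon$.

The third claim follows from the first with $g=k$, together with Theorem 4.1. ∎
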